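# Sharp Coalition Bounds for Rational Binary Consensus with Generic Correlated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

With uniform inputs, binary consensus among $n$ rational agents withstands coalitions of size $n-1$ or $n-2$. We study correlated inputs. The joint distribution (the prior) is known, a coalition pools its members' inputs, equilibria are exact, and $n$ is large.

Let $\kappa\approx0.189n$ be the least $k$ with $\binom nk3^k\ge2^n$. For almost every prior, no algorithm in any topology withstands coalitions of size $\kappa+7$. For a uniformly random prior, or an arbitrarily small i.i.d. perturbation of the uniform prior, a one-round algorithm in the synchronous complete network withstands $\kappa-t$ cheaters, except with probability $41\cdot9^{-t}$ over the prior.

Up to $O(\log n)$, the same threshold holds with high probability for Ising priors with independent centered Gaussian couplings. It also holds for the perturbed uniform priors in a synchronous ring, where our algorithm takes exponential time.

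For almost every exchangeable prior the upper bound drops to $\lceil\sqrt n\rceil$. This is attained, up to 2, on open sets of exchangeable priors.

## I. INTRODUCTION

In binary consensus, $n$ nodes must agree on a bit that is the input of one of them. A rational node prefers one of the two decisions, and will join a cheating coalition if this helps it. The basic question is how large a coalition an algorithm can withstand.

Afek *et al.* [1], building on the leader election protocols of [4], gave an algorithm based on the parity of the inputs. For uniform inputs, Jacob-Fanani and Harel [2] showed that only parity withstands $n-1$ cheaters, that this requires $n$ to be odd, and that $n-2$ is attainable in a ring when $n$ is even. Afek, Harel, Jacob-Fanani and Sulamy [3] showed that biased independent inputs rule out $n-1$. They asked whether uniformity can be dropped for smaller coalitions, such as $n-2$ or $n/2$. Other work on rational consensus concerns crash failures [5, 6].

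The inputs to consensus are often observations of a shared environment, so they need not be independent. We answer the question of [3] for generic correlated inputs, using the following definitions.

**Definition 1** (Prior). *A prior is a distribution $\mu$ with full support on the input vectors $\{0,1\}^n$. Its relabeling by $s\in\{0,1\}^n$ is the prior $\mu^s(x)=\mu(x\oplus s)$. A prior is:*

1. *smooth, if $\mu(x)\le\frac n4\mu(x')$ whenever $x,x'$ differ in one bit;*
2. *Ising, with couplings $J_{ij}$ and fields $h_i$, if $\mu(x)\propto\exp\big(\sum_{i<j}J_{ij}(-1)^{x_i+x_j}+\sum_ih_i(-1)^{x_i}\big)$;*
3. *exchangeable, if $\mu(x)$ depends only on the number of ones $|x|$.*

Networks are synchronous, and the nodes know the prior, the topology and their own positions. Algorithms may be randomized, messages may carry real numbers, and local computation is unrestricted. An outcome is *legal* if all nodes decide on the same value and this value is some node's true input. Honest runs must be legal with probability 1.

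A node's utility for a legal outcome depends only on the decided value. No illegal outcome is worth more than a legal one (*solution preference*).

**Definition 2** ($k$-Strong-Equilibrium). *Let $k<n$. An algorithm is a $k$-strong-equilibrium for $\mu$ if, for all such utilities, every coalition $C$ with $|C|\le k$, and every input vector $\theta$ of $C$, no deviation by $C$ raises the expected utility of any of its members, conditioned on $\theta$. The resilience $R(\mu)$ is the largest $k$ for which some network has such an algorithm.*

As in [2, 3], the members of $C$ know $\theta$ and plan together in advance. During the run they communicate over the links of the network.

All logarithms are in base 2, and "almost every" refers to Lebesgue measure. Put

$$T(n,k)=\binom nk3^k,\qquad D(n,k)=\sum_{i\le k}T(n,i),\qquad \kappa(n)=\min\{k:T(n,k)\ge2^n\}.$$

By Stirling's formula, $\kappa(n)=\alpha n+O(\log n)$. Here $\alpha=0.18928\ldots$ solves $H_2(\alpha)+\alpha\log3=1$, and $H_2$ is the binary entropy.

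**Main Theorem.** *Let $n$ be sufficiently large, $\kappa=\kappa(n)$, and $1\le t\le\kappa$ an integer. Let $\mu$ be a random prior whose law is invariant under every relabeling.*

1. *With probability at least $1-41\cdot9^{-t}$, the complete network has a one-round $(\kappa-t)$-strong-equilibrium.*
2. *If $\mu$ is almost surely smooth, then with probability at least $1-123n^29^{-t}$ the ring has a $(\kappa-t)$-strong-equilibrium, using exponentially many rounds.*
3. *If the law of $\mu$ has a density, then almost surely $R(\mu)\le\kappa+6$.*
4. *If $\mu$ is Ising and its couplings have a joint density, then almost surely $R(\mu)\le\kappa+2\lceil\log n\rceil+2$.*

For example, take $\mu(x)\propto1+\varepsilon\xi_x$ with independent uniform $\xi_x\in[0,1]$. Parts 1–3 apply for every $0<\varepsilon\le1$. So an arbitrarily small perturbation of the uniform prior lowers the resilience from about $n$ to about $0.189n$, and typically no further. Parts 1 and 4 apply to zero-field Ising priors with independent centered Gaussian couplings of any positive variance.

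The closest earlier result on correlation is due to Kattwinkel *et al.* [7]. For two agents with opposed preferences, they show that the full-rank condition of Crémer and McLean [8] forces a mechanism without payments to be constant. Applied to a single coalition, that reasoning gives an upper bound of about $n/2$. Going lower requires combining the constraints of exponentially many overlapping coalitions. We know of no earlier equilibrium in this model for generic correlated priors.

The count $D(n,k)$ and the constant $\alpha$ also appear in the lower bound of Linden and Wootters [9] for determining a quantum state from its marginals. Jones and Linden [10] give an upper bound of about $n/2$ for that problem.

We prove the impossibility results first (II, III), and then give the algorithms for the complete network (IV) and the ring (V). Finally, we show that for exchangeable priors the corresponding bound is $\sqrt n$ (VI).

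## II. IMPOSSIBILITY OF $(\kappa+7)$-STRONG-EQUILIBRIUM FOR ALMOST EVERY PRIOR

**Theorem 1** (Impossibility for Generic Priors). *For sufficiently large $n$, every prior outside the zero set of a certain nonzero homogeneous polynomial satisfies $R(\mu)\le\kappa(n)+6$.*

We identify binary vectors with sets, write $e_i$ for a unit vector, and put $x^b=\prod_{i\in b}x_i$. Comparing consecutive terms gives

$$(1)\quad T(n,k)\ge9\,T(n,k-1)\quad\text{and}\quad D(n,k)\le\tfrac98T(n,k)\qquad(1\le k\le n/4).$$

Also, $\kappa(n)$ is nondecreasing for large $n$, because $T(n-1,k)\ge T(n,k)/2$ when $k\le n/2$.

**Definition 3** (Deviation Space). *Let $\varphi:\{0,1\}^m\to\mathbb R$, $C\subseteq[m]$, $H=[m]\setminus C$, and $\theta,\tau\in\{0,1\}^C$. Define*

$$\varphi_{C,\theta,\tau}(x)=\mathbf 1[x_C=\tau]\,\varphi(\theta,x_H).$$

*$V_k(\varphi)$ is the span of these functions over $|C|\le k$. It is full if its dimension is $2^m$.*

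One should think of $\theta$ as the coalition's true inputs and $\tau$ as the inputs it pretends to have. For $i\notin C$,

$$(2)\quad\varphi_{C,\theta,\tau}=\varphi_{C\cup\{i\},\theta0,\tau0}+\varphi_{C\cup\{i\},\theta1,\tau1}.$$

Taking $a=\theta\oplus\tau$ shows that $V_k(\varphi)$ is also the span of the functions

$$(3)\quad x\mapsto q(x\oplus a)\,\varphi(x\oplus a),\qquad a\subseteq C,\quad q\text{ depends only on }C,\quad|C|\le k.$$

It suffices to use the monomials $q=x^b$ with $|a\cup b|\le k$. There are $D(m,k)$ such pairs $(a,b)$, so $\dim V_k(\varphi)\le D(m,k)$.

The first lemma is the input-cheating argument of [2]. We restrict it to coalitions that hold both values, so that a lie cannot violate validity. Write $\langle f,g\rangle=\sum_xf(x)g(x)$.

**Lemma 1.1.** *Let $f(x)$ be the probability that a $k$-strong-equilibrium decides 1 on input $x$. Then $f(0^n)=0$ and $f(1^n)=1$. If $|C|\le k$ and $\theta$ contains both a 0 and a 1, then $\langle f,\mu_{C,\theta,\tau}\rangle$ does not depend on $\tau$.*

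*Proof.* The first claim is validity. If $C$ holds $\theta$ and runs the algorithm as if it held $\tau$, the outcome is legal. It equals 1 with probability $\langle f,\mu_{C,\theta,\tau}\rangle/\mathbb P(x_C=\theta)$.

If this exceeds its value at $\tau=\theta$, a coalition whose members prefer 1 gains. If it is smaller, a coalition whose members prefer 0 gains. ∎

**Lemma 1.2.** *Define $\mu'(x)=\mu(x,0,1)$ on $\{0,1\}^{n-2}$. If $V_r(\mu')$ is full, then $R(\mu)\le r+2$.*

*Proof.* Suppose that $f$ comes from an $(r+3)$-strong-equilibrium, and write $f_\sigma=f(\cdot,\sigma)$ for $\sigma\in\{0,1\}^2$. Let $C\subseteq[n-2]$ with $|C|\le r+1$. Apply Lemma 1.1 to $C\cup\{n-1,n\}$ with true inputs $(\theta,0,1)$. It shows that $\langle f_\sigma,\mu'_{C,\theta,\tau}\rangle$ depends on neither $\tau$ nor $\sigma$. Thus $f_{00}-f_{11}$ is orthogonal to $V_r(\mu')$, so $f_{00}=f_{11}$.

Fix $i\le n-2$. The function $f_{00}(x\oplus e_i)-f_{00}(x)$ is orthogonal to every $\mu'_{C,\theta,\tau}$ with $i\in C$ and $|C|\le r+1$. By (2) it is orthogonal to $V_r(\mu')$, so it is zero.

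Hence $f_{00}=f_{11}$ is constant, contradicting $f(0^n)\ne f(1^n)$. ∎

It remains to show that $V_r(\varphi)$ is generically full almost as soon as counting permits. We need a rank estimate. Its proof combines standard monomials [11] with a weighted inequality for down-sets, as in [12]; compare [13].

**Lemma 1.3.** *Let $U\subseteq\{0,1\}^d$ have density $\delta>0$, and let $\rho\le d/4$. For $|a|\le\rho$, put $\Psi_a=\operatorname{span}\{x^b:|a\cup b|\le\rho\}$. Then*

$$\sum_{|a|\le\rho}\dim(\Psi_a|_U)\ \ge\ D(d,\rho)\sqrt{\delta/2}.$$

*Proof.* Order the sets $b$ by $\sum_{i\in b}2^i$. Let $\mathcal F$ consist of those $b$ for which $x^b|_U$ is not spanned by earlier monomials. These monomials form a basis of the functions on $U$, so $|\mathcal F|=|U|$. If $b\notin\mathcal F$ and $i\notin b$, multiplying the dependence by $x_i$ shows that $b\cup\{i\}\notin\mathcal F$. So $\mathcal F$ is closed under subsets.

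Let $u=\lfloor\log|U|\rfloor$. We claim that, for each $j$, the family $\mathcal F$ has at least as many sets of size at most $j$ as $2^{[u]}$ does. It suffices to consider $j\le u$. The Kruskal–Katona theorem [14] implies that $\binom uh$ distinct sets of size $h\le u$ have at least $\binom uj$ subsets of each size $j\le h$.

If $\mathcal F$ has at least $\binom uj$ sets of size $j$, the claim follows by applying this to each lower level. Otherwise $\mathcal F$ has fewer than $\binom uh$ sets of each size $j<h\le u$, and no set of size above $u$. The claim then follows from $|\mathcal F|\ge2^u$.

The sum in the lemma is at least the number of pairs $(a,b)$ with $b\in\mathcal F$ and $|a\cup b|\le\rho$. The number of partners $a$ of a set $b$ is a nonincreasing function of $|b|$. By the claim and summation by parts, replacing $\mathcal F$ with $2^{[u]}$ does not increase the count.

Choose $(a,b)$ uniformly among all $D(d,\rho)$ pairs, and let $Z=a\cup b$. Given $Z$, its elements lie outside $b$ independently with probability $1/3$. Each coordinate lies in $Z$ with probability at most $1/4$. By Jensen's inequality,

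$$\mathbb P(b\subseteq[u])=\mathbb E\,3^{-|Z\setminus[u]|}\ge3^{-(d-u)/4}\ge2^{-(d-u)/2}\ge\sqrt{\delta/2}.$$

∎

Let $m$ be large, $r=\kappa(m)+4$ and $\ell=\lceil\log m\rceil$. We shall exhibit a determinant containing a monomial that cannot cancel. Such leading-term arguments are a familiar way to bound generic dimensions; see, for example, [15].

For $1\le i\le\ell$, let $Q_i$ be the set of points of $\{0,1\}^m$ that begin with $1^{i-1}0$. These sets are disjoint. A *block* is a pair $(i,a)$ with $a\subseteq[m]$ and $|a\setminus[i]|\le r-i$. Its function space is

$$\Phi_{i,a}=\operatorname{span}\big\{\mathbf 1_{Q_i}(x)\,x^b:\ b\cap[i]=\emptyset,\ |(a\cup b)\setminus[i]|\le r-i\big\}.$$

By (3), $q(x\oplus a)\varphi(x\oplus a)$ lies in $V_r(\varphi)$ for every $q\in\Phi_{i,a}$. Call a set of points *independent* for the block if the evaluations at these points are linearly independent on $\Phi_{i,a}$. Such a set lies in $Q_i$.

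Start with an empty set $S_{i,a}$ for each block, and with every point uncovered. In phase $i=1,\dots,\ell$, go through the points $p\in Q_i$ in any order. For every block $(i,a)$ such that $p\oplus a$ is uncovered and $S_{i,a}\cup\{p\}$ is independent, add $p$ to $S_{i,a}$ and mark $p\oplus a$ as covered. For a fixed $p$, distinct blocks have distinct targets $p\oplus a$, so there are no conflicts.

**Lemma 1.4.** *The process covers every point.*

*Proof.* Let $U_i$ be the uncovered set after phase $i$ and $\delta_i$ its density, with $\delta_0=1$. Suppose that $U_\ell\ne\emptyset$, and fix $i\ge1$. Choose $\sigma\in\{0,1\}^i$ so that $U=\{y:(\sigma,y)\in U_i\}$ has density at least $\delta_i$.

Consider the blocks $(i,a)$ with $a=(\sigma\oplus1^{i-1}0,\ a')$. For $y\in U$, the point $(\sigma,y)\oplus a\in Q_i$ was rejected by this block although its target was uncovered. So its evaluation is spanned by the evaluations at $S_{i,a}$. In the notation of Lemma 1.3, with $d=m-i$ and $\rho=r-i$,

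$$|S_{i,a}|\ge\dim(\Psi_{a'}|_{U\oplus a'})=\dim(\Psi_{a'}|_U).$$

The equality holds because $\Psi_{a'}$ is invariant under flipping coordinates.

Phase $i$ covers at most $|U_{i-1}|$ points. Since $m$ is large, $(r-j)/(m-j)\in[\frac1{10},\frac14]$ for all $0\le j\le\ell$. Lemma 1.3 therefore gives

$$T(m-i,r-i)\sqrt{\delta_i/2}\le\delta_{i-1}2^m.$$

By (1), $T(m,r)\ge9^42^m\ge2^{m+12}$. The identity $T(d-1,\rho-1)=\frac\rho{3d}T(d,\rho)$ then gives $T(m-i,r-i)\ge2^{m+12-5i}$. Hence

$$\delta_i\le2^{10i-23}\,\delta_{i-1}^2.$$

By induction, $\log(1/\delta_i)\ge2^i+10i-1$. So $\delta_\ell<2^{-m}$, a contradiction. ∎

**Lemma 1.5.** *$V_r(\varphi)$ is full for every $\varphi$ outside the zero set of a nonzero homogeneous polynomial.*

*Proof.* For each block, choose $|S_{i,a}|$ functions $q\in\Phi_{i,a}$ whose evaluation matrix on $S_{i,a}$ is invertible. Form the matrix whose columns are the corresponding functions $q(x\oplus a)\varphi(x\oplus a)$. By Lemma 1.4 it is a $2^m\times2^m$ matrix. Regard the values $\varphi(p)$ as variables.

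Expand the determinant along the blocks of columns. There is one term for each family $(S'_{i,a})$ such that $|S'_{i,a}|=|S_{i,a}|$ and the sets $S'_{i,a}\oplus a$ partition the cube. This term is

$$\pm\prod_{(i,a)}\Big(\det\big(q(p)\big)_{q,\ p\in S'_{i,a}}\prod_{p\in S'_{i,a}}\varphi(p)\Big).$$

The term of $S$ is nonzero. Let $S'\ne S$ give another nonzero term. Then each $S'_{i,a}$ is independent. Let $p$ be the first point of the process for which the blocks containing $p$ differ between $S$ and $S'$.

Suppose that $p\in S'_{i,a}$. The two families agree on all earlier points. So when the process reached $p$, the target $p\oplus a$ was uncovered and adding $p$ kept $S_{i,a}$ independent. Thus $p\in S_{i,a}$.

It follows that $\varphi(p)$ has a strictly smaller exponent in the term of $S'$ than in the term of $S$. The monomial of $S$ does not cancel, and the determinant is a nonzero polynomial. ∎

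**Proof of Theorem 1.** Apply Lemma 1.5 with $m=n-2$ and $\varphi=\mu'$. Lemma 1.2 gives $R(\mu)\le\kappa(n-2)+6\le\kappa(n)+6$. ∎

## III. IMPOSSIBILITY UNDER PAIRWISE INTERACTIONS

Theorem 1 lets all $2^n$ probabilities vary. We now show that $\binom n2$ parameters suffice for nearly the same bound.

**Theorem 2** (Impossibility for Ising Priors). *For sufficiently large $n$, almost every choice of couplings, and every choice of fields, the Ising prior satisfies $R(\mu)\le\kappa(n)+2\lceil\log n\rceil+2$.*

We shall evaluate a determinant at imaginary couplings, where the prior turns into a graph state [16]. The question then becomes a covering problem over $\mathbb F_2$, and we finish with the doubling argument used for covering codes [17].

Let $M$ be the adjacency matrix of a simple graph, over $\mathbb F_2$. Say that $z$ is *$\rho$-covered* if $z=Ma+b$ for some $a,b$ with $|a\cup b|\le\rho$.

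**Lemma 2.1.** *For large $d$ and $\rho=\kappa(d)+\lceil\log d\rceil$, some graph on $d$ vertices $\rho$-covers at least half of $\mathbb F_2^d$.*

*Proof.* Since $\sum_jj\binom\rho j2^j=2\rho\,3^{\rho-1}$, some $1\le j\le\rho$ satisfies $j\binom\rho j2^j\ge2\cdot3^{\rho-1}$. Fix $z$ and choose the graph uniformly at random. For each $a$ with $|a|=j$ and $1\in a$, let $E_a$ be the event that $Ma+z$ has exactly $\rho-j$ ones outside $a$. Each $E_a$ implies that $z$ is $\rho$-covered.

For distinct such sets $a,a'$, the bits of $Ma$ outside $a$ and the bits of $Ma'$ outside $a'$ are jointly uniform. Otherwise some linear form $c\cdot Ma+c'\cdot Ma'$ would vanish identically, with $c\cap a=c'\cap a'=\emptyset$ and, say, $c\ne0$. This means that $c\wedge a=c'\wedge a'\ne0$, so $a'\in\{a,\,c,\,a+c\}$. But $a'\ne a$ by assumption, $a'\ne c$ because $1\notin c$, and $a'\ne a+c$ because $|a+c|>j$.

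So the events are pairwise independent. By (1), the expected number that occur is

$$\binom{d-1}{j-1}\binom{d-j}{\rho-j}2^{j-d}=\frac jd\binom d\rho\binom\rho j2^{j-d}\ge\frac{2\,T(d,\rho)}{3d\,2^d}\ge2.$$

By Chebyshev's inequality, $z$ is covered with probability at least $1/2$. Averaging over $z$ proves the lemma. ∎

**Lemma 2.2.** *For large $m$ and $r=\kappa(m)+2\lceil\log m\rceil$, some graph on $m$ vertices $r$-covers all of $\mathbb F_2^m$.*

*Proof.* Put $\ell=\lceil\log m\rceil$ and $d=m-\ell$, and take the graph and the radius $\rho$ of Lemma 2.1. If a set $U$ has density $\delta$, then $U\cap(U+v)$ has average density $\delta^2$ over $v$. Apply this $\ell$ times, starting from the uncovered set. Since $2^{-2^\ell}<2^{-d}$, we obtain $v_1,\dots,v_\ell$ such that every $z\in\mathbb F_2^d$ has a covered translate

$$z+\sum_i\epsilon_iv_i=Ma+b,\qquad\epsilon\in\mathbb F_2^\ell,\quad|a\cup b|\le\rho.$$

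Add $\ell$ new vertices with neighborhoods $v_1,\dots,v_\ell$, and let $M^+$ be the new adjacency matrix. The vector $M^+(a,\epsilon)+(b,b')$ begins with $z$, and the choice of $b'$ makes its last $\ell$ bits arbitrary. At most $\rho+\ell\le r$ coordinates are used. ∎

**Proof of Theorem 2.** Let $m=n-2$, and let $r$ be as in Lemma 2.2. For an Ising prior, $\mu'=\pi\varphi$, where $\pi$ is a product of positive functions of single coordinates and

$$\varphi(x)=\prod_{i<j\le m}t_{ij}^{\,x_ix_j},\qquad t_{ij}=e^{4J_{ij}}.$$

Each $(\pi\varphi)_{C,\theta,\tau}$ is a nonzero multiple of $\pi\cdot\varphi_{C,\theta,\tau}$. Hence $V_r(\mu')$ is full exactly when $V_r(\varphi)$ is. This is the condition that some minor, which is a polynomial in the $t_{ij}$, is nonzero. It therefore holds for almost all couplings if it holds for one real choice of the $t_{ij}$.

Choose $t_{ij}=(-1)^{M_{ij}}$, with $M$ from Lemma 2.2. Then $\varphi(x\oplus a)=\pm(-1)^{x\cdot Ma}\varphi(x)$. Taking $q(x)=(-1)^{b\cdot x}$ in (3) shows that $V_r(\varphi)$ contains $(-1)^{x\cdot z}\varphi(x)$ for every $z$. These functions form a basis, and Lemma 1.2 completes the proof. ∎

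## IV. A MATCHING EQUILIBRIUM IN THE COMPLETE NETWORK

Below $\kappa(n)$, counting provides nonconstant solutions to the incentive constraints. Validity asks for more: a solution must take its minimum at $0^n$ and its maximum at $1^n$. We show that, whatever the prior, most pairs of opposite points can play this role.

**Theorem 3** (A One-Round Equilibrium). *Let $n$ be sufficiently large, $\mu$ any prior, and $1\le t\le\kappa(n)$. For all but a fraction $41\cdot9^{-t}$ of the vectors $s$, the complete network has a one-round $(\kappa(n)-t)$-strong-equilibrium for $\mu^s$.*

**Definition 4** (Rule). *A rule is a function $f:\{0,1\}^n\to[0,1]$ with $f(0^n)=0$ and $f(1^n)=1$. It is $k$-immune for $\mu$ if $\langle f,\mu_{C,\theta,\tau}\rangle$ is independent of $\tau$ for all $|C|\le k$ and all $\theta$. It is $\eta$-flat if $|2f(x)-1|\le\eta$ for all $x\ne0^n,1^n$.*

**Lemma 3.1.** *Let $k=\kappa(n)-t$ and $0<\eta\le1$. For all but a fraction $41\cdot9^{-t}/\eta$ of the vectors $s$, there is an $\eta$-flat rule that is $k$-immune for $\mu^s$.*

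*Proof.* Let $V=V_k(\mu)$ and $d=\dim V$. By (1), $d\le\frac98\,9^{1-t}\,2^n$.

We use an Auerbach basis, as in the sensitivity bounds of [18]. Among $d$-tuples in the $\ell_1$ unit ball of $V$, choose $v_1,\dots,v_d$ with the largest absolute determinant. By Cramer's rule, every $v$ in this ball has coefficients in $[-1,1]$. Hence

$$|v(x)|\le\sigma(x):=\sum_i|v_i(x)|,\qquad\text{and}\qquad\sum_x\sigma(x)\le d.$$

Write $\bar s=s\oplus1^n$. Let $G_s$ be the set of functions $g$ with $g(s)=-1$, $g(\bar s)=1$, and $|g|\le\eta$ elsewhere. Call $s$ *bad* if no $g\in G_s$ is orthogonal to $V$.

If $s$ is bad, the orthogonal projection of $G_s$ onto $V$ is a compact convex set that avoids 0. So some $v\in V$ with $\|v\|_1=1$ satisfies $\langle v,g\rangle>0$ throughout $G_s$. Minimizing over $g$ gives

$$v(\bar s)-v(s)>\eta\sum_{x\ne s,\bar s}|v(x)|.$$

Hence $\sigma(s)+\sigma(\bar s)\ge|v(s)|+|v(\bar s)|>\eta/(1+\eta)\ge\eta/2$. Summing over $s$ shows that at most $4d/\eta\le41\cdot9^{-t}2^n/\eta$ vectors are bad.

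If $s$ is not bad, take $g\in G_s$ orthogonal to $V$ and set $f(x)=\frac12\big(1+g(x\oplus s)\big)$. This is an $\eta$-flat rule. The space $V_k(\mu^s)$ consists of the functions $v(x\oplus s)$ with $v\in V$. So $\langle f,\mu^s_{C,\theta,\tau}\rangle=\frac12\sum_y\mu^s(\theta,y)$ for every $\tau$. ∎

The nodes evaluate the rule using the sum-of-random-values coin of [1, 4]. In both of our algorithms, a missing or malformed value is read as 0.

**Algorithm 1** (node $u$, rule $f$):

```
1   r_u := uniform in [0,1)
2   send <input, r_u> to all nodes
3   x := the vector of inputs received, with u's own input in position u
4   r := the sum modulo 1 of r_u and the random values received
5   if r < f(x) then decide 1 else decide 0
```

**Lemma 3.2.** *Suppose that no coalition of size at most $k$, whatever its inputs, can raise the probability that all honest nodes decide $c$, for either $c\in\{0,1\}$. Then the algorithm is a $k$-strong-equilibrium.*

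*Proof.* In an honest run, the probabilities of the two legal outcomes sum to 1. A deviation raises neither, so it can only move probability from legal outcomes to illegal ones. By solution preference, no member gains. ∎

**Lemma 3.3.** *If $f$ is $k$-immune for $\mu$, then Algorithm 1 is a $k$-strong-equilibrium for $\mu$.*

*Proof.* Honest runs are legal because $f$ is a rule. Fix $C$, $\theta$, the coalition's coins, and an honest node $u$. There is only one round, so the inputs $\tau$ that $C$ reports to $u$ do not depend on the honest inputs $y$.

The sum computed by $u$ is uniform and independent of $y$, because it includes $r_u$. So $u$ decides 1 with probability $\mathbb E[f(\tau,y)\mid\theta]$. By immunity, this equals the probability in an honest run. Lemma 3.2 applies. ∎

**Proof of Theorem 3.** Combine Lemma 3.1, for $\eta=1$, with Lemma 3.3. ∎

**Remark.** Exceptional priors exist arbitrarily close to the uniform one. Let $p_j=1^j0^{n-j}$, and let $\mu(x)$ be proportional to $1+\varepsilon$ on $p_0,\dots,p_n$ and to 1 elsewhere. Apply Lemma 1.1 to $C=\{j,j+1\}$ with $\theta=10$ and with $\theta=01$, and subtract. This gives $f(p_{j-1})=f(p_j)=f(p_{j+1})$ for $0<j<n$, so $f(0^n)=f(1^n)$. Hence $R(\mu)\le1$ for every $\varepsilon>0$.

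## V. AN EQUILIBRIUM IN THE RING

**Theorem 4** (A Ring Equilibrium). *Let $n$ be sufficiently large, $\mu$ a smooth prior, and $1\le t\le\kappa(n)$. For all but a fraction $123n^29^{-t}$ of the vectors $s$, the synchronous ring, unidirectional or bidirectional, has a $(\kappa(n)-t)$-strong-equilibrium for $\mu^s$. It uses $2n(n-1)$ messages and $O(n2^n)$ rounds.*

A coalition cuts the ring into segments and can tell each segment a different story. We make this costly by letting the story determine the *time* of the coin toss. Scheduling is used to prevent correlation in a similar spirit in [19].

A *lap* consists of $n-1$ rounds. A participating node sends its own value clockwise in the first round. In each later round it forwards the value it has just received. It records the value received in round $j$ as the value of the node $j$ steps before it. Honest nodes neither send nor read counterclockwise messages.

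Number the vectors of $\{0,1\}^n$ from 1 to $2^n$. The laps $0,1,\dots,2^n$ take place one after another.

**Algorithm 2** (node $u$, rule $f$):

```
1   take part in lap 0, with u's input as the value
2   x := the vector recorded, with u's own input in position u  // u's view
3   stay silent until the lap whose number is that of x
4   r_u := uniform in [0,1); take part in this lap with the value r_u
5   r := the sum modulo 1 of r_u and the values recorded in this lap
6   if r < f(x) then decide 1 else decide 0
```

Honest runs are legal. Fix a nonempty coalition $C$ with $|C|\le n/4$, its inputs $\theta$, its strategy and its coins. Let $H$ be the set of honest nodes. For $y\in\{0,1\}^H$, let $X(y)$ be the set of distinct views held by honest nodes when their inputs are $y$.

**Lemma 4.1.** *The following hold.*

1. *What an honest node receives during a lap does not depend on its own value in that lap.*
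2. *There is $z\in\{0,1\}^C$, independent of $y$, such that every coordinate of $(z,y)$ appears correctly in some honest view. Moreover, every honest view agrees with $z$ in at least one coordinate of $C$.*
3. *Given $y$, all honest nodes decide 1 with probability at most $\prod_{x\in X(y)}f(x)$.*

*Proof.* (1) This is the timing argument of [2, 4]. Information about the value of $u$ leaves $u$ clockwise and moves at most one step per round. It reaches the predecessor of $u$ only after the last message of the lap has been sent.

(2) For $j\in C$, let $u$ be the first honest node after $j$, at distance $d$. Define $z_j$ to be the value that $u$ receives in round $d$ of lap 0. Honest information enters the arc of consecutive cheaters containing $j$ only at its first node. It reaches the predecessor of $u$ no earlier than the end of round $d$. So $z_j$ does not depend on $y$.

Each honest node records its own input correctly. It also records $z_j$ for the nearest cheater $j$ before it, since only honest nodes forward that value to it.

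(3) Choose one honest node for each view. These nodes toss their coins in different laps. By part 1, the node with view $x$ decides 1 with probability $f(x)$, conditioned on everything that precedes its lap. ∎

**Lemma 4.2.** *Let $\mu$ be smooth, let $f$ be $\eta$-flat with $\eta=1/(3n^2)$, and put*

$$\gamma(y)=\prod_{x\in X(y)}f(x)-f(z,y).$$

*Then $\sum_y\mu(\theta,y)\gamma(y)\le0$.*

*Proof.* There are three kinds of $y$.

- $y$ is *faithful* if $|X(y)|=1$. The only view is then $(z,y)$, so $\gamma(y)=0$.
- $y$ is *masked* if $X(y)=\{1^n,x\}$ with $x\ne0^n,1^n$.
- Otherwise $y$ is *split*. Then $X(y)$ contains either $0^n$ or two nonconstant vectors, so the product is at most $(5/9)^2<1/3$.

If $y$ is split and $(z,y)\ne0^n$, then $\gamma(y)\le\frac13-\frac49=-\frac19$.

**Case 1: $z=0^C$.** By Lemma 4.1(2), no view is $1^n$, so no $y$ is masked. Only $y=0^H$ can have $\gamma(y)>0$, and $\gamma(0^H)\le1/3$.

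Suppose that $\gamma(0^H)>0$. Then no view at $0^H$ equals $0^n$. By Lemma 4.1(1), changing the input of $u\in H$ to 1 changes only coordinate $u$ of its view. That view still differs from $(z,y)$, so $y=e_u$ is split. By smoothness and $|H|\ge3n/4$,

$$\sum_y\mu(\theta,y)\gamma(y)\le\mu(\theta,0^H)\Big(\frac13-|H|\cdot\frac4n\cdot\frac19\Big)\le0.$$

**Case 2: $z\ne0^C$.** Every split $y$ has $\gamma(y)\le-1/9$. If $\gamma(y)>0$, then $y$ is masked, $(z,y)\ne1^n$, and $\gamma(y)\le\eta$.

For such a $y$, choose an honest node $u$ whose view is $1^n$, and let $y'=y\oplus e_u$. At $y'$ the view of $u$ is $1^n\oplus e_u$. If $y'$ were not split, we would have $X(y')\subseteq\{1^n,1^n\oplus e_u\}$. By Lemma 4.1(2), all coordinates of $(z,y')$ other than $u$ would then be 1. Since $y_u=1$, this gives $(z,y)=1^n$, a contradiction.

So $y'$ is split, and we charge the gain at $y$ to $y'$. Each $y'$ is charged at most $n$ times. By smoothness its total charge is at most $n\cdot\frac n4\cdot\eta\,\mu(\theta,y')=\mu(\theta,y')/12$. This is less than the loss at $y'$. ∎

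**Proof of Theorem 4.** Apply Lemma 3.1 with $\eta=1/(3n^2)$, and run Algorithm 2 with the resulting rule. Relabeling preserves smoothness.

By Lemmas 4.1(3) and 4.2, all honest nodes decide 1 with probability at most $\mathbb E[f(z,y)\mid\theta]$. By immunity, this is the probability of deciding 1 in an honest run. Exchanging the roles of 0 and 1 gives the same bound for the decision 0. Now average over the coalition's coins and apply Lemma 3.2. ∎

**Proof of the Main Theorem.** Let $s$ be uniform and independent of $\mu$. Then $\mu^s$ has the same law as $\mu$, so Theorems 3 and 4 give parts 1 and 2. Parts 3 and 4 follow from Theorems 1 and 2. ∎

## VI. THE BOUND $\sqrt n$ FOR EXCHANGEABLE INPUTS

If the environment treats all nodes alike, the prior is exchangeable. Such priors form a null set, so Theorem 1 does not settle their resilience. It is generically much smaller than $\kappa(n)$.

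**Theorem 5** (Exchangeable Priors). *Let $n\ge9$.*

1. *Almost every exchangeable prior satisfies $R(\mu)\le\lceil\sqrt n\rceil$.*
2. *Among exchangeable priors, every neighborhood of the uniform prior contains a nonempty open set on which the complete network has a $(\lfloor\sqrt n\rfloor-1)$-strong-equilibrium.*
3. *Suppose that the inputs are i.i.d. given a hidden signal, which selects one of $N$ distinct biases in $(0,1)$, each with positive probability. Then $R(\mu)<\max(N+1,\lceil n/N\rceil)$.*

Write $\mu(x)=w(|x|)$. For a symmetric rule $f(x)=F(|x|)$, put $\Delta(j)=F(j+1)-F(j)$ for $0\le j<n$. If $|C|=k$ and $|\theta|=a$, then $\langle f,\mu_{C,\theta,\tau}\rangle$ is independent of $\tau$ exactly when

$$(4)\quad\sum_{j=0}^{n-k}\binom{n-k}j\,w(a+j)\,\Delta(b+j)=0\qquad(0\le b<k).$$

Associate with $\Delta$ the polynomial $P_\Delta(t)=\sum_j\binom{n-1}j\Delta(j)t^j$, whose degree is less than $n$.

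**Lemma 5.1.** *Let $w(j)=\sum_{i=1}^Nc_it_i^j$, with positive $c_i$ and distinct positive $t_i$. Then (4) holds for $N$ given consecutive values of $a$ if and only if $\prod_i(t-t_i)^k$ divides $P_\Delta$.*

*Proof.* The matrix $(c_it_i^a)$ is invertible, by Vandermonde's formula. So the equations are equivalent to

$$\sum_j\binom{n-k}j\Delta(b+j)\,t_i^j=0\qquad\text{for all }i\text{ and }b.$$

Up to a nonzero constant, these sums are the partial derivatives of order $k-1$ of the homogeneous polynomial $s^{n-1}P_\Delta(t/s)$ at $(s,t)=(1,t_i)$. By Euler's identity, they all vanish exactly when all derivatives of order less than $k$ vanish there. This says that $t_i$ is a root of multiplicity at least $k$. ∎

**Proof of Theorem 5.** Suppose that a $k$-strong-equilibrium exists. The conclusions of Lemma 1.1 survive averaging $f$ over all permutations of the nodes. So some $\Delta$ with $\sum_j\Delta(j)=1$ satisfies (4) for $1\le a\le k-1$.

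*Part 3.* Here $w$ has the form in Lemma 5.1, with $t_i$ the odds of the $i$-th bias. If $k\ge N+1$ and $Nk\ge n$, the lemma forces $P_\Delta=0$, a contradiction.

*Part 1.* Let $k=\lceil\sqrt n\rceil+1$, so that $k(k-1)\ge n$. For $w$ as in Lemma 5.1 with $N=k-1$, the system (4) with $1\le a\le k-1$ has only the zero solution. So one of its $n\times n$ minors is a nonzero homogeneous polynomial in $w$. For almost every $w$ the system again forces $\Delta=0$, a contradiction.

*Part 2.* Let $k=\lfloor\sqrt n\rfloor-1$, so that $k(k+1)\le n-3$. Call $\Delta$ *strict* if

$$0<\sum_{j<h}\Delta(j)<\sum_{j<n}\Delta(j)\qquad(0<h<n).$$

This is an open condition, and a strict $\Delta$ defines a rule after scaling.

Let $d=1$ for even $n$ and $d=2$ for odd $n$, and put

$$F_0(j)=\tfrac12+\tfrac12(-1)^{n-j}(2j/n-1)^d.$$

For even $n$, this is the rule computed by the algorithm of [1]. Its increment vector $\Delta_0$ is strict and has the form $(-1)^jq(j)$ with $\deg q\le2$. Hence $P_{\Delta_0}=q\big(t\frac d{dt}\big)(1-t)^{n-1}$ is divisible by $(t-1)^{n-3}$. Write $P_{\Delta_0}=(t-1)^{k(k+1)}B(t)$.

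Choose distinct $t_1,\dots,t_{k+1}$ close to 1, and define $\Delta$ by $P_\Delta=B(t)\prod_i(t-t_i)^k$. Then $\Delta$ is close to $\Delta_0$, so it is strict. The prior $w(j)\propto\sum_it_i^j$ is as close to uniform as we wish.

By Lemma 5.1, $\Delta$ solves all $k(k+1)$ equations (4) with $0\le a\le k$, and their solution space has codimension exactly $k(k+1)$. So the system has full row rank, and its solution space varies continuously with $w$ nearby. Every nearby exchangeable prior therefore has a strict solution.

The corresponding rule is $k$-immune, since (2) reduces smaller coalitions to those of size $k$. Lemma 3.3 completes the proof. ∎

## VII. CONCLUSION

Resilience to $n-1$ or $n-2$ cheaters does not survive generic correlation, however weak, and neither does resilience to $n/2$. For a random prior whose law has a density and is invariant under relabeling, the resilience is within a constant of $\kappa(n)\approx0.189n$, with probability as close to 1 as we wish. The upper bound holds in every topology. The complete network attains it, and for smooth priors the ring attains it up to $O(\log n)$. For exchangeable priors, the largest resilience that occurs on a set of positive measure is $\sqrt n+O(1)$.

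These results concern exact equilibria, and the impossibility proofs give no lower bound on the size of a coalition's gain. The algorithms use real-valued messages and, in general, a rule with $2^n$ entries. We leave open whether succinct priors admit efficiently computable rules near the threshold, and whether the ring can reach the threshold in polynomially many rounds.
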